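# The ℓ₁ Budget of Convex Shape Composition with Discs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex shape composition replaces the search for the best union-minus-union of $s$ shapes by a convex program with an $\ell_1$ budget $\tau$. We ask how large $\tau$ must be for the convex optimum to be at least as good as the combinatorial one. We answer this for the dictionary of all discs on an $N\times N$ pixel grid. Fix $\varepsilon>0$ and let $N$ be large. The least budget that works for every image has order $s\log^2N$ when $2\le s\le N^{1-\varepsilon}$. For lucid (noise-free) images of $s$-disc compositions it has order $s\log N/\log\log N$ when $(\log N)^{10}\le s\le N^{1-\varepsilon}$. Both upper bounds hold for all $s$ and need no incoherence assumption. At sufficiently high resolution, even lucid images can require a budget $\Omega(s^{11/10})$.

**Keywords:** Shape Composition, Convex Relaxation, Variation Norm, Logarithmic Potential, Union of Discs

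## 1 Introduction

This paper studies the free parameter in the convex shape composition (CSC) method of Aghasi and Romberg [1, 2]. Their goal is to segment an image by a region

$$\Sigma=\Big(\bigcup_{j\in\mathcal I_\oplus}\mathcal S_j\Big)\setminus\Big(\bigcup_{j\in\mathcal I_\ominus}\mathcal S_j\Big),\qquad |\mathcal I_\oplus|+|\mathcal I_\ominus|\le s,\tag{1}$$

built from a dictionary of shapes. CSC optimizes instead over signed sums of characteristic functions with total weight at most $\tau$.

The budget $\tau$ is the only regularizer in the method. A very large budget lets the program copy the image pixel by pixel, and a small one may leave it unable to compete with (1). It is observed in [1] that $\tau=s$ is often adequate. We ask for the worst-case exchange rate: *what budget is worth $s$ shapes?*

We treat discs of all positions and sizes, an idealization of the multiscale dictionaries in the experiments of [1]. This dictionary is highly coherent, and its redundancy turns out to be useful. Discs that play no part in a composition can cancel the overlaps among those that do, at nearly linear total cost.

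### 1.1 Previous work and contributions

The recovery theorems of [1, 2] assume that the object is lucid or nearly so, and that the unused shapes have small coherence with it. The comparison of the two programs in [1, §5] has error terms that grow with overlap and noise. For lucid images, the linkage process of [2] supplies a budget of at most $|\mathcal I_\oplus|(1+|\mathcal I_\ominus|)$, which can be quadratic in $s$.

Short inclusion–exclusion formulas for unions of balls are due to Naiman and Wynn [3] and Edelsbrunner [4]. Their terms are intersections of balls, which CSC cannot use as dictionary elements.

The norm behind our question is a variation norm in the sense of neural network theory. Bounding such norms by integral representations is a standard method [5, 6]. For shallow ReLU networks, Ongie et al. [7] and Kumar [8] show that certain functions with corners have infinite norm. Kumar also distinguishes reproducing an indicator from reproducing its level set. These works do not give the rates for discs on a grid.

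Our contribution is a pair of matching upper and lower bounds, one for arbitrary images and one for lucid images, in the ranges given in the abstract. To our knowledge, no nearly linear upper bound or superlinear lower bound was known in either setting. The upper bounds rest on an identity that multiplies a disc by a logarithmic potential. The lower bounds come from two dual certificates. One is the kernel $1/(xy)$ of the double Hilbert transform, and the other is a randomized, multiscale form of Elekes' incidence grid [9].

### 1.2 Background on the model and the question

Let $D=\{1,\dots,N\}^2$ with $N\ge16$. The dictionary $\{\mathcal S_j\}$ consists of all traces on $D$ of closed discs. It contains $D$ and every single pixel. It has $O(N^6)$ elements, since discs have VC-dimension three. Let $\mathcal C_s$ be the family of sets (1).

An *image* is a function $\Delta:D\to\mathbb R$, the difference of the two inhomogeneity measures in [1]. Put $\mathcal L_\alpha=\sum_j\alpha_j\chi_{\mathcal S_j}$ and $\Delta^-=\min(\Delta,0)$. The combinatorial and convex costs are

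$$E(\Sigma)=\sum_{z\in\Sigma}\Delta(z),\qquad G(\alpha)=\sum_{z\in D}\max\big(\Delta(z)\mathcal L_\alpha(z),\Delta(z)^-\big).$$

We say that $\tau$ *suffices* for $\Delta$ if

$$\min_{\|\alpha\|_1\le\tau}G(\alpha)\le\min_{\Sigma\in\mathcal C_s}E(\Sigma).\tag{2}$$

The image is *lucid* for $\Sigma$ if $\Delta<0$ on $\Sigma$ and $\Delta>0$ elsewhere. Let $\tau_{\rm all}(s,N)$ be the least budget that suffices for every image. Let $\tau_{\rm luc}(s,N)$ be the least budget that suffices for every image lucid for some $\Sigma\in\mathcal C_s$.

Section 2 collects the tools. Sections 3 and 4 state and discuss the results, and Sections 5–7 prove them.

### 1.3 Notation

We write $B(c,r)$ for an open disc and $A(c,r,R)=\{z:r\le|z-c|\le R\}$ for an annulus, with $r=0$ allowed. The Laplacian is $\nabla^2$. Constants $C$ and implied constants are absolute unless subscripted. For $f,\nu:D\to\mathbb R$, put $\nu(S)=\sum_{z\in S}\nu(z)$ and

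$$\|f\|=\min\{\|\alpha\|_1:\mathcal L_\alpha=f\},\qquad \|\nu\|_*=\max_j|\nu(\mathcal S_j)|.$$

These norms are dual to each other. Functions on the plane are restricted to $D$ before their norms are taken.

## 2 Preliminary Notions

### 2.1 Budgets as norms

A function $f$ *separates* $\Sigma$ if $f\ge1$ on $\Sigma$ and $f\le0$ on $D\setminus\Sigma$.

**Proposition 1.** *We have*

$$\tau_{\rm all}=\max_{\Sigma\in\mathcal C_s}\|\chi_\Sigma\|,\qquad \tau_{\rm luc}=\max_{\Sigma\in\mathcal C_s}\min\{\|f\|:f\text{ separates }\Sigma\}.$$

*Moreover, for every $\alpha$ there is $t\in(0,1)$ with $E(\{\mathcal L_\alpha>t\})\le G(\alpha)$.*

*Proof.* If $\mathcal L_\alpha=\chi_\Sigma$, then $G(\alpha)=E(\Sigma)$. If $\tau<\|\chi_\Sigma\|$, choose $\nu$ with $\|\nu\|_*=1$ and $\nu(\Sigma)>\tau$. For $\Delta=-\nu$, every feasible $\alpha$ has $G(\alpha)\ge\sum\Delta\mathcal L_\alpha\ge-\tau>E(\Sigma)$. This proves the first formula.

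For a lucid image, $E(\Sigma)=\sum\Delta^-$ is the combinatorial minimum. Also $G(\alpha)\ge\sum\Delta^-$, with equality exactly when $\mathcal L_\alpha$ separates $\Sigma$. This proves the second formula.

The last claim is the thresholding argument of [10]:

$$\int_0^1E(\{\mathcal L_\alpha>t\})\,dt=\sum\Delta\min(1,\max(0,\mathcal L_\alpha))\le G(\alpha).\qquad\square$$

### 2.2 Multiplying a disc by a potential

Every disc trace $P\cap D$ admits a polynomial $p(z)=-p_2|z|^2+p_1\cdot z+p_0$ with

$$p_2\ge1,\qquad p\ge1\text{ on }P\cap D,\qquad p\le-1\text{ on }D\setminus P.\tag{3}$$

These inequalities define a nonempty polyhedron in $\mathbb R^4$ that contains no line. By Cramer's rule, its vertices have coordinates of size at most $N^{O(1)}$, and we take $p$ at a vertex. In particular, every trace comes from a disc inside $B(0,N^{O(1)})$ with no pixel on its boundary.

Let $u_r(z)=\log\max(|z-c|,r)$. For $\mu\ge2$, the *$\mu$-cutoff* of $A(c,r,R)$ is

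$$\phi=(u_{\mu R}-u_R-u_r+u_{r/\mu})/\log\mu,$$

with the last two terms omitted if $r=0$. It takes values in $[0,1]$, equals $1$ on $A(c,r,R)$, and vanishes outside $A(c,r/\mu,\mu R)$.

**Lemma 1.** *Let $P$ be any disc, and let $\phi$ be supported in $B(0,N^{O(1)})$.*

*(a) If $\phi$ is smooth, is supported in a disc of radius $r\ge1$, and has $|\nabla^2\phi|=O(r^{-2})$, then $\|\phi\chi_P\|=O(\log N)$.*

*(b) If $\phi$ is a $\mu$-cutoff whose defining radii are all at least $1/N$, then $\|\phi\chi_P\|=O(\log N/\log\mu)$.*

*Proof.* For $z\in D$ and $a\notin\mathbb Z^2$ we have the Frullani-type identity

$$\chi_P(z)\log|z-a|^2=\int_{\mathbb R}\Big(\mathbf 1[p(z)>e^t]-\mathbf 1[p(z)>e^t|z-a|^2]\Big)\,dt.\tag{4}$$

Indeed, both sides vanish if $p(z)<0$. Otherwise the two indicators switch at values of $t$ that differ by $\log|z-a|^2$.

For fixed $t$, each indicator describes a disc trace or the complement of one, so it has norm at most $2$. Suppose $|a|\le N^{O(1)}$. By (3), the integrand vanishes on all of $D$ unless

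$$|t|\le T(a):=C\log N+2\log\frac1{\operatorname{dist}(a,\mathbb Z^2)}.$$

Hence $\|\chi_P\log|\cdot-a|\,\|\le4T(a)$.

For (a), use $\phi(z)=\frac1{2\pi}\int\nabla^2\phi(a)\log|z-a|\,da$. The mean of $T$ over a disc of radius at least $1$ is $O(\log N)$.

For (b), recall that $u_r(z)$ is the mean of $\log|z-a|$ over the circle $|a-c|=r$. The fraction of that circle within $\delta$ of $\mathbb Z^2$ is $O(\delta/\min(r,1))$. The mean of $T$ is therefore again $O(\log N)$. $\square$

### 2.3 The boundary of a union

Let $U=P_1\cup\dots\cup P_m$ be a union of closed discs inside $B(0,N^{O(1)})$. A small change of radii preserves their traces and ensures that no two circles are tangent and no three meet. A point of a circle is *exposed* if it is interior to none of the discs. A *vertex* is an exposed point on two circles. There are at most $6m$ vertices [11].

Let $V_0$ consist of the vertices, one point of each circle, and the pixels $(1,1)$ and $(N,N)$. Put

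$$V=V_0\cup\big(V_0+(1,0)\big),\qquad \rho(z)=\operatorname{dist}(z,V).$$

Then $|V|=O(m)$. For an open disc $B$, let $I(B)$ index the circles that have an exposed point in $B$.

**Lemma 2.** *Suppose $B=B(c,r)$ misses $V$. Then either $B\subset U$, or $U\cap B$ is the disjoint union of the sets $P_i\cap B$, $i\in I(B)$. If $B(c,3r)$ also misses $V$, then $|I(B)|\le9$.*

*Proof.* For $i\in I(B)$, the set $\partial P_i\cap B$ is connected, contains an exposed point and contains no vertex. It therefore meets no other disc. Thus the sets $P_i\cap B$, $i\in I(B)$, are distinct components of $U\cap B$. Any component other than $B$ has an exposed boundary point in $B$, so it is one of these.

For the count, each such circle has a point in $B$ and a point of $V$ outside $B(c,3r)$. Hence $P_i\cap B(c,3r)$ contains a disc of radius $r$. These discs are disjoint by the first part applied to $B(c,3r)$, and comparing areas gives the bound. $\square$

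### 2.4 Replicating a certificate

**Lemma 3.** *Suppose the discs of a composition, and the support of a function $\nu_0$ of total sum zero, lie in a square of $H\times H$ pixels. If $KH\le N^{1-\varepsilon/2}$, then $K$ translates of this configuration fit in disjoint squares of $D$ so that the sum $\nu$ of the translates of $\nu_0$ has $\|\nu\|_*\le C_\varepsilon\|\nu_0\|_*$.*

*Proof.* Take an $n\times n$ array of squares, where $n=\lfloor N/H\rfloor$, and select $K$ distinct squares at random. A copy contributes to $\nu(\mathcal S_j)$ only if $\mathcal S_j$ contains some but not all pixels of its square. A disc cuts $O(n)$ squares in this way. It therefore cuts at least $t$ selected squares with probability at most $(CK/n)^t\le(2CN^{-\varepsilon/2})^t$. For $t=\lceil14/\varepsilon\rceil$, a union bound over the $O(N^6)$ traces succeeds when $N$ is large. For bounded $N$ the claim is trivial. $\square$

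## 3 Arbitrary Images

Without lucidity, a pixel covered twice can raise the convex cost above the combinatorial one. By Proposition 1, competing on every image requires all overlaps to cancel exactly.

**Theorem 1 (Budget for Arbitrary Images).** *For all $s\ge1$,*

$$\tau_{\rm all}(s,N)\le Cs\log^2N.$$

*For every $\varepsilon>0$ there are $c_\varepsilon>0$ and $N_\varepsilon$ such that, if $N\ge N_\varepsilon$ and $2\le s\le N^{1-\varepsilon}$,*

$$\tau_{\rm all}(s,N)\ge c_\varepsilon s\log^2N.$$

At budget $Cs\log^2N$, CSC is thus a true relaxation of the combinatorial problem, and it is a linear program of polynomial size [1, §2.1]. On every image, some level set of each minimizer has energy no larger than that of the best composition of $s$ discs. This level set need not itself belong to $\mathcal C_s$.

The choice of discs matters. With the dictionary of all axis-parallel rectangles, a grid of $k$ horizontal and $k$ vertical separated bars has norm at least $k^2$. Its mixed second difference has $\ell_1$ norm at least $4k^2$, while that of a rectangle is $4$.

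## 4 Lucid Objects and the Cost of Occlusion

A lucid union of $s$ discs needs only $\tau=s$. The difficulty comes from subtraction, since a negative disc must outweigh all the positive discs beneath it. Flattening the positive part first avoids the quadratic cost.

**Theorem 2 (Budget for Lucid Objects).** *For all $s\ge1$,*

$$\tau_{\rm luc}(s,N)\le Cs\frac{\log N}{\log\log N}.$$

At this budget, every minimizer for an image lucid for $\Sigma\in\mathcal C_s$ satisfies $\{\mathcal L_\alpha>0\}=\Sigma$.

**Theorem 3 (Cost of Occlusion).** *For every $\varepsilon>0$ there are $c_\varepsilon>0$ and $N_\varepsilon$ such that, if $N\ge N_\varepsilon$ and $1\le s\le N^{1-\varepsilon}$,*

$$\tau_{\rm luc}(s,N)\ge c_\varepsilon\,s\,\min\Big\{s^{1/10},\ \frac{\log N}{\log\log N}\Big\}.$$

Theorem 2 is therefore sharp for $(\log N)^{10}\le s\le N^{1-\varepsilon}$. A budget that works for lucid images at every resolution must be $\Omega(s^{11/10})$.

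We close with two limits of these results. The lower bounds concern the comparison of optimal values in (2), so they do not exclude useful post-processing at smaller budgets. Also, we do not determine $\sup_N\tau_{\rm luc}(s,N)$, whose order lies between $s^{11/10}$ and $s^2$.

## 5 Proof of Theorem 1

### 5.1 Upper bound

If $\Sigma=U_+\setminus U_-$, then $\chi_\Sigma=\chi_{U_+\cup U_-}-\chi_{U_-}$. It is enough to treat a union $U$ of $m\le s$ discs.

Take a Whitney partition of unity $\sum_B\phi_B=1$ on $\mathbb R^2\setminus V$ [12, Ch. VI]. Each $\phi_B\ge0$ is smooth and supported in a disc $B=B(c,r)$ with $3r\le\rho(c)\le Cr$. It satisfies $|\nabla^2\phi_B|=O(r^{-2})$, and the discs have bounded overlap. By comparing areas, $O(m)$ discs have radius in any one dyadic range.

Keep the discs that meet $D$ and have $r\ge1$. There are $O(m\log N)$ of them. For each, Lemma 2 writes $\phi_B\chi_U$ as a sum of at most nine terms $\phi_B\chi_P$, with $P=B$ if $B\subset U$. Lemma 1(a) gives $\|\phi_B\chi_U\|=O(\log N)$.

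The sum of the kept terms differs from $\chi_U$ only on the $O(m)$ pixels with $\rho=O(1)$, and by at most $1$ on each. Correcting these pixels individually gives $\|\chi_U\|=O(m\log^2N)$.

### 5.2 Lower bound

**Lemma 4.** *Let $Z$ be a compact set that avoids the axes and is symmetric about both. For every disc $S$,*

$$\Big|\iint_{S\cap Z}\frac{dx\,dy}{xy}\Big|\le2\pi^2.$$

*Proof.* Write $S=\{\varrho^2-c\le2ax+2by\}$, where $\varrho^2=x^2+y^2$. If $ab=0$, the integral vanishes by symmetry. Otherwise we may assume $a,b>0$.

For $x,y>0$, the alternating sum of $\chi_S$ over the four points $(\pm x,\pm y)$ lies in $\{0,\pm1\}$. It vanishes unless

$$|ax-by|\le\tfrac12|\varrho^2-c|\le ax+by.$$

Fix a ray from the origin, with parameter $\xi=by/(ax)\ne1$. On this ray, the condition confines $h=|\varrho-c/\varrho|$ to an interval whose endpoints have ratio $(1+\xi)/|1-\xi|$.

As a function of $t=\log\varrho$, up to translation and a constant factor, $h$ is $e^t$, $|\sinh t|$ or $\cosh t$. It has at most two monotone branches. On each, a step of length $l$ in the increasing direction multiplies $h$ by at least $\cosh l$. Since $dx\,dy/(xy)=dt\,d\xi/\xi$, the modulus of the integral is at most

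$$2\int_0^\infty\operatorname{arcosh}\frac{1+\xi}{|1-\xi|}\,\frac{d\xi}\xi=8\int_0^1\operatorname{artanh}\sqrt\xi\,\frac{d\xi}\xi=2\pi^2.\qquad\square$$

Let $M=\lfloor N^{\varepsilon/10}\rfloor$. For each integer point whose two coordinates have modulus in $[M,M^2]$, let $\nu_0$ be the integral of $1/(xy)$ over the unit square centred there. Put $\nu_0=0$ elsewhere. Its total sum is zero.

For a disc $S$, the sum $\nu_0(S)$ differs from the integral in Lemma 4 only through squares that meet $\partial S$. Of these, $O(R)$ lie at distance between $R$ and $2R$ from the origin, and each has absolute mass $O(1/(MR))$. Summing over dyadic $R$ gives an error $O(\log M/M)$. Thus $\|\nu_0\|_*=O(1)$.

On the support of $\nu_0$, the composition

$$\Sigma_0=\{x^2+y^2\le2M^4x\}\setminus\{x^2+y^2\le-2M^4y\}$$

agrees with the first quadrant, so $\nu_0(\Sigma_0)\ge\log^2M$. Apply Lemma 3 with $H=O(M^4)$ and $K=\lfloor s/2\rfloor$. The union $\Sigma$ of the copies belongs to $\mathcal C_s$, and

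$$\|\chi_\Sigma\|\ge\nu(\Sigma)/\|\nu\|_*\ge c_\varepsilon s\log^2N.\qquad\square$$

## 6 Proof of Theorem 2

Put $\lambda=\lfloor(\log N)^{1/20}\rfloor$. Theorem 1 covers bounded $N$, so we assume $\lambda$ is large. Let $U$ be the union of the $m$ positive discs. We construct $f$ with

$$f=0\text{ on }D\setminus U,\qquad 1\le f\le C\lambda^{17}\text{ on }D\cap U,\qquad \|f\|\le Cm\frac{\log N}{\log\lambda}.\tag{5}$$

Subtracting each negative disc with weight $\max_D f$ then separates $\Sigma$. The extra cost is $O(s\lambda^{17})$, so the theorem follows from (5).

### 6.1 Two covering lemmas

Call $A(c,r,R)$ *clear* if $A(c,r/100,100R)$ misses $V$.

**Lemma 5.** *If $A$ is clear, then $U\cap A$ is covered by $O(1)$ discs contained in $U$.*

*Proof.* If $r=0$, apply Lemma 2 to $B(c,2R)$. Otherwise consider the four open discs with diameters $[c+ru/4,\ c+4Ru]$, where $u$ is a unit vector along an axis. They cover $A$ and lie in $A'=A(c,r/4,4R)$. By Lemma 2, $U\cap A$ is covered by those of the four that lie in $U$, together with the $P_i$ that have an exposed point in $A'$.

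Each such circle contains a point of $V$, so it leaves $A'$. As $A'$ contains no vertex, the circle has an exposed point on $\partial A'$. This boundary is covered by $O(1)$ discs whose triples miss $V$. Lemma 2 now bounds the number of circles. $\square$

**Lemma 6.** *The points $v$ of any finite planar set can be given numbers $r_v\in(0,\infty]$ with the following property. If $p,q$ in the set are at distance $d>0$, then some $v$ in the set has $|v-p|\le2d$ and $d/4\le r_v\le2d$.*

*Proof.* Use the farthest-point ordering [13], and let $r_v$ be the distance from $v$ to its predecessors. The points with $r_v\ge d/4$ come within $d/4$ of every point of the set. Choose one such point near $p$ and one near $q$. They are distinct and at most $3d/2$ apart, so the later of them qualifies. $\square$

We call $v$ an *anchor* of the pair $p,q$.

### 6.2 A cover by $O(m)$ cells

The following cover by discs and annuli is in the spirit of approximate Voronoi diagrams [14].

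A *cluster* is a proper subset $Y\subset V$ with diameter $d_Y\ge1$ and gap $g_Y=\operatorname{dist}(Y,V\setminus Y)\ge10^5d_Y$. Two clusters are nested or disjoint, so there are $O(m)$ of them. Choose $c_Y\in Y$ and put

$$A_Y=A(c_Y,\,200d_Y,\,g_Y/200).$$

This annulus is clear, and its radii have ratio at least $5/2$. The annuli are pairwise disjoint, because $z\in A_Y$ implies $Y=V\cap B(z,2\rho(z))$.

Consider a pixel $z$ with $\rho=\rho(z)\ge1000$, and let $v\in V$ be nearest to it. There are two cases.

- Suppose no point of $V$ has distance from $v$ in $[\rho/1000,1000\rho]$. Then $Y=V\cap B(v,\rho/1000)$ has $1\le d_Y\le\rho/500$, and it is proper because $\operatorname{diam}V\ge\rho$. Its gap is at least $999\rho$. Thus $Y$ is a cluster and $z\in A_Y$.

- Otherwise, cover $z$ by a *lattice disc* $A(c,0,R)$, where $R\in(\rho/400,\rho/200]$ is a power of two and $c\in R\mathbb Z^2$. This disc is clear. Lemma 6 gives an anchor $v'$ with $r_{v'}\asymp R$ and $|v'-c|=O(R)$. Each anchor serves $O(1)$ distinct lattice discs, so there are $O(m)$ in all.

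If $A_Y=A(c,r,R)$ has $R/r>\lambda^3$, split it into the *long cell* $A(c,\lambda r,R/\lambda)$ and two end annuli. The *short cells* are the end annuli, the unsplit $A_Y$, and the lattice discs. Altogether there are $O(m)$ cells. They are clear, and they cover all pixels with $\rho\ge1000$.

Write a short cell as $A(c,r,R)$. The short cells have three properties.

**(P1)** For $T\ge1$, only $O(T^2)$ of them have outer radius in $[R,2R]$ and centre in a given disc of radius $TR$.

**(P2)** On $A(c,r/2,2R)$ we have $\lambda^{-4}R\le\rho\le\lambda R$.

**(P3)** Each can be assigned to a point of $V$ within $\lambda R$ of $c$, so that every point receives $O(\log\lambda)$ cells.

For (P1), count lattice points for the discs. The annuli have disjoint interiors and area $\asymp R^2$. Property (P2) follows from the definitions.

For (P3), assign the lattice discs to their anchors. For an inner end, take an anchor of a diametral pair of $Y$. For an outer end or an unsplit annulus, take an anchor of a pair realizing the gap. In every case $|v-c|\le CR$ and $R/(C\lambda)\le r_v\le CR$. By (P1), each $v$ receives $O(\log\lambda)$ cells.

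### 6.3 Cutoffs with little overlap

There is a set $W\subset V$ with $|W|\le|V|/\lambda^{16}$ such that

$$|V\cap B(z,t)|\ge\lambda^{16}\quad\Longrightarrow\quad\operatorname{dist}(z,W)\le3t.\tag{6}$$

To build it, repeatedly take a smallest closed disc containing $\lambda^{16}$ remaining points. Remove that many points from it and put one of them in $W$. The first disc that removes a point of $B(z,t)$ has radius at most $t$, which proves (6).

Each cell $A$ now receives a cutoff $\phi_A$ equal to $1$ on $A$. We bound the number of cutoffs that are nonzero at a given point $z$.

**Long cells.** Use the $\lambda$-cutoff. The supports lie in the disjoint annuli $A_Y$, so the overlap is at most $1$.

**Short cells with $\operatorname{dist}(c,W)>\lambda^2R$.** Use the $\lambda$-cutoff. Among those nonzero at $z$, take the cell with the largest outer radius $R$. By (P3), all of them are assigned to points in $B(z,2\lambda R)$. This disc has fewer than $\lambda^{16}$ points of $V$, since otherwise (6) would put a point of $W$ within $7\lambda R$ of the largest cell's centre. The overlap is $O(\lambda^{16}\log\lambda)$.

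For every other short cell, choose $w\in W$ with $|w-c|\le\lambda^2R$.

**Cells for which no point of $W$ has distance from $w$ in $[\lambda^{-6}R,\lambda^6R]$.** By (P2), the cell lies in $A(w,\lambda^{-4}R,\lambda^3R)$. Use the $\lambda$-cutoff of this larger annulus. Where it is nonzero,

$$\lambda^{-6}R\le\operatorname{dist}(z,W)\le\lambda^4R,\qquad|z-c|\le2\lambda^4R.$$

A given $z$ thus allows $O(\log\lambda)$ dyadic ranges of $R$. By (P1), the overlap is $O(\lambda^8\log\lambda)$.

**The remaining cells.** Use the $2$-cutoff. By (P1) and (P2), the overlap is $O(\log\lambda)$. Lemma 6, applied to $W$, gives each of these cells an anchor $w'$ with $|w'-c|\le\lambda^7R$ and $r_{w'}\in[\lambda^{-7}R,\lambda^7R]$. By (P1), their number is $O(|W|\lambda^{14}\log\lambda)=O(m/\lambda)$.

Let $\mathcal Q_A$ be the family of discs given by Lemma 5, and define

$$f=\sum_A\phi_A\sum_{Q\in\mathcal Q_A}\chi_Q+\sum_{z\in D\cap U,\ \rho(z)<1000}\chi_{\{z\}}.$$

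Every $Q$ lies in $U$, so $f$ vanishes off $U$. The covering property and the overlap bounds give $1\le f\le C\lambda^{17}$ on $D\cap U$. Finally, Lemma 1(b) gives

$$\|f\|=O\Big(m\frac{\log N}{\log\lambda}+\frac m\lambda\log N+m\Big).$$

This proves (5). $\square$

## 7 Proof of Theorem 3

Suppose $\nu\ge0$ on $\Sigma$ and $\nu\le0$ off $\Sigma$. Then every $f$ separating $\Sigma$ satisfies

$$\|f\|\,\|\nu\|_*\ge\sum_z\nu(z)f(z)\ge\nu(\Sigma).\tag{7}$$

**Lemma 7.** *For every large integer $k$, a pixel square of side $\exp(O(k\log k))$ contains a composition $\Sigma$ of at most $7k^{10}$ discs and a function $\nu$ of total sum zero with these signs, such that*

$$\nu(\Sigma)\ge k^{15}/8,\qquad\|\nu\|_*=O(k^4).$$

To deduce the theorem, take

$$k=\Big\lfloor\min\big\{(s/7)^{1/10},\ c'_\varepsilon\log N/\log\log N\big\}\Big\rfloor,$$

with $c'_\varepsilon$ so small that the square has side at most $N^{\varepsilon/2}$. Lemma 3 with $K=\lfloor s/(7k^{10})\rfloor$, followed by (7), gives $\tau_{\rm luc}\ge c_\varepsilon sk$. For bounded $s$, the trivial bound $\tau_{\rm luc}\ge1$ is enough.

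It remains to prove Lemma 7. The certificate consists of pairs of opposite masses at $k$ different scales. We place them along parabolas, which become nearly circular after a horizontal stretch. Below, a *parabola* is the graph of any polynomial of degree at most two.

### 7.1 Inner sites

Let $\mathcal P$ consist of the parabolas

$$\ell(x)=-(ax+b)^2,\qquad1\le a\le k^3,\quad1\le b\le k^8,\quad\gcd(a,b)=1.$$

Since $\sum_{d\ge2}d^{-2}<2/3$, we have $k^{11}/3\le|\mathcal P|\le k^{11}$.

The *inner sites* are the points $(x,\ell(x))$ with $\ell\in\mathcal P$ and $x\in\{1,\dots,k^5\}$. There are at most $2k^{13}$ of them, and each lies on at most $k^3$ members of $\mathcal P$. The *level* of an inner site is $\lceil x/k^4\rceil\in\{1,\dots,k\}$.

Select each $\ell$ independently with probability $1/k$, and let $\sigma_\ell$ indicate its selection. Give each inner site the weight

$$w(z)=\sum_{\ell\ni z}(\sigma_\ell-1/k).$$

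Then $|w(z)|\le k^3$ and $\mathbb E|w(z)|\le k$. We claim that some outcome has the following properties.

1. Between $k^{10}/4$ and $2k^{10}$ parabolas are selected.
2. $\sum_z|w(z)|\le4k^{14}$.
3. For every parabola $Q$ and every interval $J\subset\{1,\dots,k^5\}$,

$$\sum_{\text{inner sites on }Q\text{ over }J}w=(1-1/k)\,|J|\,\mathbf 1[Q\text{ is selected}]+O(k^4).\tag{8}$$

The first holds with probability $1-o(1)$ by Chebyshev's inequality. The second holds with probability at least $1/2$ by Markov's inequality.

The third is trivial unless $Q$ contains three inner sites, which leaves $k^{O(1)}$ pairs $(Q,J)$. If $Q\in\mathcal P$, its own contribution is $(\sigma_Q-1/k)|J|$, which is within $k^4$ of the main term. The other members contribute $\sum n_\ell(\sigma_\ell-1/k)$, where $0\le n_\ell\le2$ and $\sum n_\ell\le k^8$. This sum has variance at most $2k^7$. By Bernstein's inequality, its modulus exceeds $k^4$ with probability at most $2e^{-k/5}$. A union bound proves the claim, and we fix such an outcome.

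### 7.2 Edge sites

The apex abscissas $-b/a$ are negative and at least $k^{-6}$ apart. On the interval $|x+b/a|\le k^{-10}$, we therefore have $x<0$, and $\ell$ lies strictly above every other member of $\mathcal P$.

On this part of each selected $\ell$, choose $k$ *edge sites*, labelled with the levels $1,\dots,k$. Give each the weight

$$w=-(1-1/k)k^4.$$

Choose them one at a time, with distinct abscissas in $k^{-60}\mathbb Z$. Each new site must avoid every parabola through three earlier sites, inner sites included, except its own $\ell$. This is possible because only $O(k^{39})$ of at least $k^{50}$ candidates are excluded. It follows that

$$\text{every parabola contains at most three edge sites chosen for other parabolas.}\tag{9}$$

A *column* is the abscissa of a site. For a polynomial $q$ of degree at most two, put

$$|q|_\circ=\max_{|x|\le2k^8}\big(|q(x)|+|q'(x)|+|q''(x)|\big).$$

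All site coordinates lie in $k^{-120}\mathbb Z$ and have size $k^{O(1)}$. By Lagrange interpolation, there is $R=k^C$, with $C\ge120$ an absolute integer, such that:

**(a)** All site coordinates have modulus at most $R/2$.

**(b)** $|q|_\circ\le R\max_i|q(x_i)|$ whenever $x_1,x_2,x_3$ are within $1/R$ of three distinct columns.

**(c)** If a parabola passes through three sites, then every site off it is at vertical distance at least $1/R$ from it.

### 7.3 The certificate and the composition

Put $\kappa=R^{-10}$, $\eta=\kappa^{k+1}$ and $\Lambda=\eta^{-2}$. Replace each site $(x,y)$ of level $j$ by a *dipole*, with mass $w$ at $(x,y+h)$ and mass $-w$ at $(x,y-h)$. Here

$$h=\kappa^jx^3\ \text{ for inner sites},\qquad h=\kappa^j\ \text{ for edge sites}.$$

In both cases $\kappa^j\le h\le R\kappa^j$.

Next move one endpoint of each inner dipole to the right by $\eta$. In each column, work upward and track the sum of the masses left in place. Move negative endpoints until that sum exceeds $k^4$. Then move positive endpoints until it falls below $-k^4$, and continue alternately. If $w=0$, label the two endpoints with opposite signs arbitrarily.

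This divides each column into *runs*. Every run except the last in its column has $\sum|w|\ge k^4$, so there are at most $4k^{10}+k^5$ runs. On each of a column's two vertical lines, all partial sums have modulus at most $2k^4$. A convex set meets a line in an interval, and an edge column has only one dipole. Hence

$$\text{one column contributes at most }8k^4\text{ in modulus to any convex set.}\tag{10}$$

The map $(x,y)\mapsto(\Lambda^2x,\Lambda y)$ sends all endpoints to integer points. Their masses define $\nu$, which has total sum zero. We keep the original coordinates, in which the discs of the pixel plane are the sets

$$F(x,y)=q(x)+\gamma y+q_2\Lambda^{-2}y^2\le0,\tag{11}$$

where $q$ is a quadratic with leading coefficient $q_2>0$. The composition uses three kinds of discs.

- For each selected $\ell$, add the disc $y-\ell(x)+a^2\Lambda^{-2}y^2\le0$. It contains the lower, positive endpoints of its own edge dipoles. It contains no upper edge endpoint.

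- Add the disc $x(x-k^5-1)+\Lambda^{-2}y^2\le0$. It contains all inner endpoints and no edge endpoint.

- For each run, subtract the disc whose diameter is the vertical segment spanned by the run's negative endpoints, enlarged by half a pixel. Its radius is at most $\Lambda R$ pixels, while the other occupied vertical lines are at least $\Lambda/\eta$ pixels away. It therefore contains no positive endpoint.

All positive endpoints now lie in $\Sigma$, and all negative ones lie outside. There are at most $7k^{10}$ discs, and they fit in a square of side $\Lambda^4=\exp(O(k\log k))$. The edge dipoles alone give

$$\nu(\Sigma)\ge\tfrac14k^{10}\cdot k\cdot(1-1/k)k^4\ge k^{15}/8.$$

### 7.4 Bounding the certificate on every disc

Let $S$ be a disc (11). A dipole contributes to $\nu(S)$ only if $S$ *splits* it, that is, contains exactly one of its endpoints. If the split dipoles occupy at most two columns, then (10) gives $|\nu(S)|\le16k^4$. Assume they occupy at least three.

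The function $F$ vanishes somewhere on the segment joining the endpoints of each split dipole. By (a) and (b),

$$|q|_\circ\le R^2|\gamma|+R^3\Lambda^{-2}|q|_\circ.$$

So $\gamma\ne0$, and $Q=-q/\gamma$ has $|Q|_\circ\le2R^2$. At the endpoints belonging to a site $(x,y)$, it follows that

$$\big|F/\gamma-(y\pm h-Q(x))\big|\le\zeta:=R^3\eta=R^{-7}\kappa^k.$$

Consequently,

$$|Q(x)-y|<h-\zeta\quad\Longrightarrow\quad\text{split}\quad\Longrightarrow\quad|Q(x)-y|\le h+\zeta.\tag{12}$$

Also, $F/\gamma$ is always larger at the upper endpoint. Thus $S$ contains the lower endpoints of all split dipoles, or the upper endpoints of all of them. Therefore $|\nu(S)|=|\sum_{\rm split}w|$.

Let $Q_0$ be the parabola through three split sites in distinct columns, and put $v=Q-Q_0$. By (12) and (b), $|v|_\circ\le2R^2\kappa$. Every split site is then within $4R^2\kappa<1/R$ of $Q_0$ vertically. By (c), it lies on $Q_0$.

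Let $j_0$ be the least positive integer with $\kappa^{j_0}<2|v|_\circ$, and put $j_0=\infty$ if $v=0$. We divide the sites on $Q_0$ by their level $j$.

**Levels $j<j_0$.** Here $|v(x)|\le\kappa^j/2<h-\zeta$, so every dipole is split. Let $j'=\min(j_0-1,k)$. If $Q_0$ is selected, (8) shows that the inner sites contribute $(1-1/k)j'k^4+O(k^4)$. Its own edge sites contribute $-(1-1/k)j'k^4$, which cancels the main term. If $Q_0$ is not selected, the inner sites contribute $O(k^4)$. In both cases, (9) bounds the other edge sites by $3k^4$.

**Levels $j>j_0$.** A split site satisfies

$$|v(x)|\le2R\kappa^j<4R\kappa|v|_\circ<|v|_\circ/R.$$

By (b), there are at most two such sites. They contribute $O(k^4)$.

**Level $j_0$, if $j_0\le k$.** By (9), there are at most four edge sites. By (12), an inner site is split exactly when both cubics $\kappa^{j_0}x^3\pm v(x)$ are positive, except possibly where one of them has modulus at most $\zeta$.

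Each cubic has at most three such exceptional integers. At four of them, its third divided difference would give $\kappa^{j_0}\le4\zeta$, which is false. The split inner sites therefore lie over $O(1)$ intervals, each of length at most $k^4$, and include all inner sites of $Q_0$ over those intervals. By (8), they contribute $O(k^4)$.

Adding the three ranges gives $|\nu(S)|=O(k^4)$. This proves Lemma 7 and Theorem 3. $\square$
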